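\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}

\newtheorem{Def}{Definition}[section]
\newtheorem{thm}[Def]{Theorem}
\newtheorem{prop}[Def]{Proposition}
\newtheorem{lem}[Def]{Lemma}
\newtheorem{prob}[Def]{Problem}
\newtheorem*{cl}{Claim}
\theoremstyle{definition}
\newtheorem*{rem}{Remark}

\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Qn}{\mathcal{Q}_n}
\newcommand{\oH}{\overline{H}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\hY}{\widehat{Y}}
\newcommand{\hR}{\widehat{R}}
\DeclareMathOperator{\Tr}{Tr}

\title{How hard is it to diagonalize\\ G\'acs' quantum algorithmic entropy?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an eigenbasis of the universal semi-density operator, G\'acs' upper entropy of a state is an average of the entropies of the basis vectors. Takisaka showed that no eigenbasis is computable. We ask which oracles compute a basis in which the averaging formula holds approximately. Our operator is the one that is universal among limits of computable increasing sequences of finite positive matrices. On the space of all qubit strings, bounded error is achieved exactly by the oracles that compute the halting problem. On $n$ qubits, with a computable error bound $g(n)\ge1$, there is a sharp threshold. The halting problem is necessary if $\liminf g(n)/\log n$ is finite, whereas a single oracle that does not compute it achieves every such $g$ with $g(n)/\log n\to\infty$.
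\end{abstract}

\section{Preliminaries}

By Levin's coding theorem, prefix Kolmogorov complexity $K$ is the negative logarithm of a universal semimeasure. G\'acs [1] carried this description over to quantum states. He replaced the semimeasure by a universal semi-density matrix $\mu$ and defined two entropies,
\[
\oH(\psi)=-\braket{\psi|(\log\mu)\psi},\qquad \underline H(\psi)=-\log\braket{\psi|\mu\psi}.
\]
Infinite dimensional versions were developed by Tadaki [2], by Benatti, Khabbazi Oskouei and Shafiei Deh Abad [3], and by Takisaka [4]. We follow [4] and work on $\Hs=\bigoplus_n\Qn$, where $\Qn=(\mathbb C^2)^{\otimes n}$.

Our $\mu$ is universal among the semi-density operators that are limits of computable increasing sequences of finite positive matrices. Up to constant factors, it is the operator constructed in the proof of [4, Proposition 3.9]. The conjecture assumed in that proposition serves only to extend universality to a wider class, and we do not use it.

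Takisaka observed that $\oH$ would be a mere average of classical complexities if $\mu$ were diagonal in the computational basis. He ruled this out, and showed more generally that a universal operator is not diagonal in any computable orthonormal basis [4, Proposition 3.13 and Corollary 3.14]. Still, $\mu$ is compact, so it has an eigenbasis $B$, and in that basis
\begin{equation}\label{avg}
\oH(\psi)=\sum_{b\in B}|\braket{b|\psi}|^2\,\oH(b).
\end{equation}
The entropy therefore does look classical to an observer who knows the right basis. This suggests the following question.

\begin{prob}
How much computational power is needed to find a basis in which \eqref{avg} holds up to a given error?
\end{prob}

Let $B$ be an orthonormal basis of $\Hs$ or of $\Qn$. Its {\it defect} is the least $c\in[0,\infty]$ such that, for every state $\psi$ in that space, each side of \eqref{avg} is at most the other side plus $c$. We write $\emptyset'$ for the halting problem.

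\begin{thm}\label{A}
The following are equivalent for an oracle $A$.
\begin{enumerate}
\item $A$ computes an orthonormal basis of $\Hs$ such that $c^{-1}\rho\le\mu\le c\rho$ for some constant $c$ and some operator $\rho$ that is diagonal in this basis.
\item $A$ computes an orthonormal basis of $\Hs$ of finite defect.
\item $A$ computes $\emptyset'$.
\end{enumerate}
In particular, every orthonormal eigenbasis of every universal operator computes $\emptyset'$.
\end{thm}

Statements about Kolmogorov complexity usually allow an error that depends on the length. Let $g$ be a computable function with positive integer values. We say that $A$ {\it achieves} $g$ if it computes, for each $n$, an orthonormal basis of $\Qn$ of defect at most $g(n)$. Without an oracle the defect is $n\pm O(\log n)$, as we recall in section 3.1. Our main result determines exactly when the full halting problem is needed.

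\begin{thm}\label{B}
Let $g$ range over the computable functions with positive integer values.
\begin{enumerate}
\item If $\liminf g(n)/\log n<\infty$, then every oracle that achieves $g$ computes $\emptyset'$.
\item There is an oracle that does not compute $\emptyset'$ and achieves every $g$ with $g(n)/\log n\to\infty$.
\end{enumerate}
\end{thm}

The closest earlier result known to us is Takisaka's corollary, which shows noncomputability but gives no reduction from the halting problem. G\'acs had also pointed to the uncomputability of the spectral projections of $\mu$, and he doubted that the individual eigenvectors have an invariant meaning [1, section 3.2].

Both parts of theorem \ref{B} depend on how many successive approximations of $-\log\mu$ one basis can nearly diagonalize. For the first part we build approximations of which only $O(C)$ can be handled within error $C\log n$. For the second we show that any $h$ suitably chosen approximations can be handled within error $O(h^2\log n)$.

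The latter fact needs more than small commutators. Two almost commuting hermitian matrices are close to commuting ones [5], but three need not be [6], because of a topological obstruction [7]. We use the self-similarity of $\mu$, through Pe{\l}czy\'nski's decomposition method from Banach space theory [8].

The paper is arranged as follows. Section 2 collects the classical results that we cite. Section 3 defines $\mu$ and proves the two theorems, and section 4 lists some remaining questions. For background on Kolmogorov complexity see [9], and for operator inequalities see [10]. Logarithms are binary, and a state is a unit vector.

\section{Classical notions of computability}

\subsection{Universal semimeasure}

A {\it semimeasure} is a nonnegative function on finite objects whose sum is at most 1. We fix a universal lower-semicomputable semimeasure ${\bf m}$, that is, one which dominates every lower-semicomputable semimeasure up to a constant factor [9].

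\subsection{Oracles that do not compute the halting problem}

We abbreviate ``computably enumerable with oracle $A$'' to {\it $A$-c.e.} Two known theorems are needed, both only in section 3.4. The first gives an oracle which cannot compute $\emptyset'$, but which can list a few guesses for anything that $\emptyset'$ computes.

\begin{thm}[{[11, 12]}]\label{trace}
There is a set $A_0$ which does not compute $\emptyset'$ and has the following property. For every $\emptyset'$-computable function $f$ there are uniformly $A_0$-c.e.\ sets $L_z$, $z\ge1$, with $f(z)\in L_z$ and $|L_z|\le z$.
\end{thm}

Any incomplete SJT-hard c.e.\ set will do. Such sets come from applying the pseudo-jump inversion of Jockusch and Shore [11] to the construction of Figueira, Nies and Stephan [12]; see [13, section 1].

\begin{thm}[{[14]}]\label{basis}
Suppose $A_0$ does not compute $\emptyset'$. Then there is an oracle $A$ which does not compute $\emptyset'$ and has the following property. Let $\mathcal B_n$ be a computable sequence of finite sets, and let $\mathcal F_n\subsetneq\mathcal B_n$ be uniformly $A_0$-c.e. Then $A$ computes from $n$ an element of $\mathcal B_n\setminus\mathcal F_n$.
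\end{thm}

Indeed, every oracle of PA degree relative to $A_0$ has the property. The cone avoidance theorem of Jockusch and Soare, relativized to $A_0$, provides one which does not compute $\emptyset'$.

\section{Diagonalization of the universal operator}

\subsection{Definitions and basic estimates}

A vector or operator is {\it elementary} if its coefficients in the computational basis are algebraic and almost all zero. A subspace is elementary if its projection is, and we often use one symbol for both. Orthogonalization, spectral decomposition and comparison of elementary objects are effective. As in [4], an oracle {\it computes} a sequence of states if it uniformly approximates their coefficients to any precision.

\begin{Def}
An operator is {\rm enumerable} if it is the limit of a computable increasing sequence of positive elementary operators of bounded trace. An enumerable operator of trace at most $1$ is {\rm universal} if it dominates every enumerable operator up to a constant factor.
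\end{Def}

The operator $\sum_\varphi{\bf m}(\varphi)\ket\varphi\bra\varphi$, with $\varphi$ ranging over the elementary states, is universal. To see this, decompose the increments of an enumerable operator into eigenvectors, as in [1, Theorem 2]. The operator built in the proof of [4, Proposition 3.9] is also universal in this sense, because a positive elementary operator lies below a complex-rational one of at most twice the trace.

We fix any universal $\mu$. It is injective. Let $P_n$ be the projection onto $\Qn$, let $\mu_n$ be the compression of $\mu$ to $\Qn$, and put
\[
\kappa=-\log\mu,\qquad\kappa_n=-\log\mu_n .
\]
For vectors in the domain of $\kappa^{1/2}$ write $q(\eta,\psi)=\braket{\kappa^{1/2}\eta|\kappa^{1/2}\psi}$. Thus $\oH(\psi)=q(\psi,\psi)$ on this domain, and $\oH(\psi)=\infty$ elsewhere.

We use three standard facts. First, for $\rho\ge0$ the Cauchy--Schwarz inequality gives
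\begin{equation}\label{cs}
\Big(\sum_{i=1}^mT_i\Big)\rho\Big(\sum_{i=1}^mT_i\Big)^*\le m\sum_{i=1}^mT_i\rho T_i^* .
\end{equation}
Second, if $\rho$ is positive and invertible and $c^{-1}\rho\le\sigma\le c\rho$, then $\|\log\rho-\log\sigma\|\le\log c$, since $\log$ is operator monotone. Third, if $\sigma$ is invertible and $\sigma\ge t\ket u\bra u$ with $t>0$, then $\braket{u|\sigma^{-1}u}\le1/t$.

\begin{lem}\label{dom}
\begin{enumerate}
\item If the operators $\nu_n$ on $\Qn$, $n\ge1$, are uniformly enumerable and have trace at most $1$, then $\nu_n\le O(n^2)\mu_n$. In particular $0\le\kappa_n\le n+2\log n+O(1)$.
\item Every state $\psi\in\Qn$ has finite entropy. For $n\ge1$ and every state $\eta\in\Hs$ of finite entropy,
\[
|q(\eta,\psi)-\braket{\eta|\kappa_n\psi}|\le2\log n+O(1).
\]
\end{enumerate}
\end{lem}

\begin{proof}
For the first part, apply universality to $\sum_nn^{-2}\nu_n$. The bound on $\kappa_n$ is the case $\nu_n=2^{-n}P_n$.

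For the second, let $\mu^{(n)}=P_n\mu P_n+P_n^\perp\mu P_n^\perp$. By \eqref{cs} we have $\mu\le2\mu^{(n)}$. Universality applied to $\sum_n(n+1)^{-2}\mu^{(n)}$ gives $\mu^{(n)}\le O((n+1)^2)\mu$. Hence
\[
\|\log(\mu+\varepsilon)-\log(\mu^{(n)}+\varepsilon)\|\le2\log(n+1)+O(1)
\]
for all $\varepsilon>0$. On $\Qn$, the operator $-\log(\mu^{(n)}+\varepsilon)$ tends to $\kappa_n$ as $\varepsilon\to0$. Monotone convergence gives $\oH(\psi)<\infty$, and dominated convergence gives the estimate.
\end{proof}

The next lemma turns exponential bounds into additive ones. Its proof is the familiar device of differentiating an analytic family of operators; compare [15].

\begin{lem}\label{three}
Let $X,Y$ be bounded hermitian operators on two Hilbert spaces, and let $V$ be a contraction from the first space to the second. If $\Lambda\ge3$ and $\|2^{\pm Y/2}V2^{\mp X/2}\|\le\Lambda$ for both choices of sign, then $\|YV-VX\|\le6\log\Lambda$.
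\end{lem}

\begin{proof}
The function $\Phi(z)=2^{zY}V2^{-zX}$ is entire, and its norm depends only on $\operatorname{Re}z$. The three lines theorem gives $\|\Phi(z)\|\le\Lambda^{2|\operatorname{Re}z|}$ for $|\operatorname{Re}z|\le1/2$. So $\|\Phi\|\le e$ on the circle $|z|=1/(2\ln\Lambda)$, and Cauchy's estimate gives $\|\Phi'(0)\|\le2e\ln\Lambda$. Finally, $\Phi'(0)=(\ln2)(YV-VX)$.
\end{proof}

Let $F\subset\Hs$ be a finite orthonormal system, and let $J_F:\Qn\to\operatorname{span}F$ be the restriction of the orthogonal projection. We say that $F$ {\it covers} $\Qn$ if $\|J_F\psi\|^2>15/16$ for all states $\psi\in\Qn$. An operator on $\operatorname{span}F$ is {\it $F$-diagonal} if it has the form $\sum_{b\in F}d_b\ket b\bra b$ with real $d_b$.

\begin{lem}\label{defect}
Let $B$ be an orthonormal basis of $\Qn$ or of $\Hs$ with defect $c<\infty$. Let $F\subset B$ be finite, and put $D=\sum_{b\in F}\oH(b)\ket b\bra b$. Then
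\[
\|DJ_F-J_F\kappa_n\|\le c+2\log n+O(1)\qquad\text{and}\qquad\Tr2^{-D}\le1 .
\]
\end{lem}

\begin{proof}
Each $b\in B$ has nonzero inner product with some computational basis vector. That vector has finite entropy and the defect is finite, so $\oH(b)<\infty$.

On the span of $F$ and $\Qn$, consider the hermitian forms $q(\eta,\psi)$ and $\sum_{b\in B}\oH(b)\braket{\eta|b}\braket{b|\psi}$. Their difference has norm at most $c$. For $\eta\in\operatorname{span}F$ and $\psi\in\Qn$, the second form equals $\braket{\eta|DJ_F\psi}$, so the first inequality follows from lemma \ref{dom}. The second follows from Jensen's inequality $2^{-\oH(b)}\le\braket{b|\mu b}$.
\end{proof}

\begin{rem}
By lemma \ref{dom}, every basis of $\Qn$ has defect at most $n+O(\log n)$. The argument of [4, Corollary 3.14] shows that a computable sequence of bases $B_n$ does essentially no better. Take $\psi=2^{-n/2}\sum_{b\in B_n}b$. The right side of \eqref{avg} is at least $n$, because $\sum_b2^{-\oH(b)}\le1$. On the other hand, we can compute an elementary state $\varphi\in\Qn$ within $1/n$ of $\psi$. By lemma \ref{dom} it satisfies $\braket{\varphi|\kappa_n\varphi}\le\log\braket{\varphi|\mu_n^{-1}\varphi}=O(\log n)$, and so $\oH(\psi)=O(\log n)$.
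\end{rem}

From now on $\rho_s$, $s=0,1,\dots$, denotes an increasing sequence of positive elementary operators on $\Qn$ with limit $\mu_n$, computable from $n$ and $s$.

\subsection{Logarithmic defect requires the halting problem}

\begin{prop}\label{hard}
Let $\Gamma\subset\mathbb N$ be an infinite computable set and $C$ a positive integer. Suppose that for each $n\in\Gamma$ the oracle $A$ computes a finite orthonormal system $F_n$ covering $\Qn$. Suppose also that there are $F_n$-diagonal operators $D^{(n)}$, not assumed to be computable from $A$, with
\[
\|D^{(n)}J_{F_n}-J_{F_n}\kappa_n\|\le C\log n,\qquad\Tr2^{-D^{(n)}}\le1 .
\]
Then $A$ computes $\emptyset'$.
\end{prop}

The idea is to lower the entropies of many states in several phases, so that each state has its own history. A basis that fits every phase must keep different histories apart. We then give small entropy to the superposition of all these states, and such a basis cannot accommodate it. Each phase ends when a given program halts, so the basis carries information about halting.

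\begin{proof}
Put $h=6C+55$. Constants in this proof may depend on $C$. For $n\in\Gamma$ let
\[
r=\lfloor n^{1/3}\rfloor,\qquad\Delta=\lfloor n^{1/2}\rfloor,\qquad M=r^h,\qquad\lambda_i(a)=\big((h-i)r+a\big)\Delta,
\]
where $1\le i\le h$ and $a\in[r]=\{1,\dots,r\}$. After deleting finitely many elements of $\Gamma$, we have $r2^{hr\Delta}\le2^n$ and $2r\le2^\Delta$. Computably assign to each $n\in\Gamma$ a tuple $(e_1,\dots,e_h)\in\mathbb N^h$, so that every tuple is assigned to infinitely many $n$.

The following algorithm maintains an operator $\nu$ on $\Qn$. All its choices are elementary. It produces a sequence of outputs, of which the $s$-th is
\[
\sigma_s=\tfrac13(\rho_s+\nu+2^{-n}I),
\]
formed with the current value of $\nu$.

\medskip
{\bf Input} $n\in\Gamma$.
\begin{enumerate}
\item Put $\nu=0$ and $i=1$. Choose mutually orthogonal subspaces $W_a\subset\Qn$, $a\in[r]$, of dimension $2^{\lambda_1(a)}$.
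\item ({\it Phase $i$.}) Add $\frac1{2hM}\sum_{\alpha\in[r]^i}W_\alpha/\dim W_\alpha$ to $\nu$. Then produce outputs. Go to step 3 after the first output $\sigma_s$ of this phase such that $e_i$ enters $\emptyset'$ within $s$ steps.
\item Let $\sigma$ be the last output. For each $\alpha\in[r]^i$ choose $W'_\alpha\subset W_\alpha$ of half the dimension, so that $\braket{u|\sigma u}\le2/\dim W_\alpha$ for all states $u\in W'_\alpha$.
\item If $i<h$, choose for each $\alpha\in[r]^i$ mutually orthogonal subspaces $W_{\alpha a}\subset W'_\alpha$, $a\in[r]$, of dimension $2^{\lambda_{i+1}(a)}$. Increase $i$ by one and go to step 2.
\item ({\it Phase $h+1$.}) Choose states $u_\alpha\in W'_\alpha$ for $\alpha\in[r]^h$. Put $\psi=M^{-1/2}\sum_\alpha u_\alpha$ and add $\frac12\ket\psi\bra\psi$ to $\nu$. Produce outputs forever.
\end{enumerate}

At all times $\Tr\nu\le1$, so $\Tr\sigma_s\le1$. In step 3 we can therefore take the lower half of an eigenbasis of the compression of $\sigma$ to $W_\alpha$. Step 4 is possible because $\lambda_{i+1}(a)\le\lambda_i(a')-\Delta$ for all $a,a'$.

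Write $J=J_{F_n}$. Call a phase {\it confirmed} if it has an output $\sigma_s$ such that
\[
\|DJ+J\log\sigma_s\|<(C+4)\log n\quad\text{for some $F_n$-diagonal }D .
\]
We may take $D$ with rational eigenvalues, so confirmation is an $A$-c.e.\ property of $n$ and the phase.

The outputs increase to a limit $\sigma_\infty$, and lemma \ref{dom} gives $\mu_n/3\le\sigma_\infty\le O(n^2)\mu_n$. Hence $\|\kappa_n+\log\sigma_\infty\|\le3\log n$ for large $n$. It follows that {\it for all large $n$, the phase which never ends is confirmed}.

\begin{cl}
For all large $n$, the phases $1,\dots,h+1$ are not all confirmed.
\end{cl}

Suppose they are. Then step 5 is reached, and the $u_\alpha$ are orthonormal. Let $V:\mathbb C^{[r]^h}\to\Qn$ be the isometry $\ket\alpha\mapsto u_\alpha$. For $\alpha=(a_1,\dots,a_h)$ put $Y_i\ket\alpha=\lambda_i(a_i)\ket\alpha$.

Fix $i\le h$, and let $\sigma_s$ and $D_i$ confirm phase $i$. We have $u_\alpha\in W'_{a_1\cdots a_i}$. Since the outputs increase, steps 3 and 2 give, respectively,
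\[
\braket{u_\alpha|\sigma_su_\alpha}\le2\cdot2^{-\lambda_i(a_i)},\qquad
\braket{u_\alpha|\sigma_s^{-1}u_\alpha}\le6hM\cdot2^{\lambda_i(a_i)} .
\]
So $\sigma_s^{\mp1/2}V2^{\mp Y_i/2}$ has squared Hilbert--Schmidt norm at most $6hM^2$. By lemma \ref{three}, $\|(-\log\sigma_s)V-VY_i\|=O(\log n)$. Thus the contraction $T=JV$ satisfies
\begin{equation}\label{inter}
\|D_iT-TY_i\|=O(\log n)\qquad(1\le i\le h).
\end{equation}

Next we show that $J\psi$ is concentrated on few vectors of $F_n$. By lemma \ref{dom}, $\braket{\psi|\mu_n^{-1}\psi}\le n^3$ for large $n$. Lemma \ref{three}, applied to $X=0$ on $\mathbb C$, $Y=\kappa_n$ and the map $1\mapsto\psi$, gives $\|\kappa_n\psi\|\le9\log n$. So $\|D^{(n)}J\psi\|\le(C+9)\log n$.

Let $S$ be the projection onto the span of those $b\in F_n$ whose eigenvalue for $D^{(n)}$ has absolute value at most $2(C+9)\log n$. Chebyshev's inequality and the bound $\Tr2^{-D^{(n)}}\le1$ give
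\begin{equation}\label{conc}
\|SJ\psi\|^2\ge\tfrac{15}{16}-\tfrac14=\tfrac{11}{16},\qquad\Tr S\le n^{2C+18}.
\end{equation}

Let $\xi=M^{-1/2}\sum_\alpha\ket\alpha$, so that $T\xi=J\psi$. For $t\in\{0,\dots,r-1\}^h$ put $\tau_i=2\pi t_i/(r\Delta)$ and $\xi_t=\exp(\mathrm i\sum_i\tau_iY_i)\xi$. The vectors $\xi_t$ form the Fourier basis of $\mathbb C^{[r]^h}$. Differentiation in $\tau$ shows that
\[
\|e^{\mathrm i\tau D_i}T-Te^{\mathrm i\tau Y_i}\|\le|\tau|\,\|D_iT-TY_i\| .
\]
By \eqref{inter}, the vector $T\xi_t$ is therefore within $O(\Delta^{-1}\log n)=o(1)$ of $\exp(\mathrm i\sum_i\tau_iD_i)J\psi$. The unitary in this expression commutes with $S$. So \eqref{conc} yields $\|ST\xi_t\|^2\ge1/2$ for every $t$, once $n$ is large. Summing over $t$,
\[
\tfrac12\lfloor n^{1/3}\rfloor^{6C+55}=\tfrac12M\le\Tr(STT^*S)\le\Tr S\le n^{2C+18}.
\]
This is false for large $n$, and the claim is proved.

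Choose $n_0$ beyond which both the claim and the italicized statement hold. Assume that $A$ does not compute $\emptyset'$. We finish with an induction of the kind used for cardinality theorems (compare [16]). We prove the following for $i=0,\dots,h$.
\begin{quote}
$(*_i)$ For all $e_{i+1},\dots,e_h\notin\emptyset'$ there is $n\ge n_0$ whose tuple ends with $(e_{i+1},\dots,e_h)$ and whose phases $1,\dots,i+1$ are confirmed.
\end{quote}
For $i=0$, take any $n\ge n_0$ with the given tuple. Its first phase never ends, so it is confirmed.

Assume $(*_i)$ with $i<h$, and fix $e_{i+2},\dots,e_h\notin\emptyset'$. Let $Z$ be the set of those $e$ for which some $n\ge n_0$ has a tuple ending with $(e,e_{i+2},\dots,e_h)$ and has phases $1,\dots,i+1$ confirmed. This set is $A$-c.e., and it contains the complement of $\emptyset'$. That complement is not $A$-c.e., so $Z$ contains some $e\in\emptyset'$. For the corresponding $n$, phase $i+1$ ends and phase $i+2$ never ends. So phase $i+2$ is confirmed too, which proves $(*_{i+1})$.

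Now $(*_h)$ contradicts the claim.
\end{proof}

\begin{proof}[Proof of theorem \ref{B}, part 1]
For a suitable integer $c$, the computable set $\Gamma=\{n\ge2:2^{g(n)}\le n^c\}$ is infinite. Let $F_n$ be the basis of $\Qn$ computed by the oracle, and apply lemma \ref{defect} and proposition \ref{hard}.
\end{proof}

\begin{proof}[Proof of theorem \ref{A}]
Assume 1, with $\rho=\sum_b2^{-d_b}\ket b\bra b$. Compare $\log(\mu+\varepsilon)$ with $\log(\rho+\varepsilon)$ and let $\varepsilon\to0$. This shows that $\oH(\psi)$ and $\sum_b|\braket{b|\psi}|^2d_b$ agree up to $\log c$. In particular $|\oH(b)-d_b|\le\log c$, so the defect is at most $2\log c$.

Assume 2. For every $n$, some initial segment $F_n$ of the basis covers $\Qn$, and $A$ can find one by search. Lemma \ref{defect} and proposition \ref{hard} give 3.

Assume 3. Then $A$ computes $\Tr\mu$, so it approximates $\mu$ in trace norm and computes its eigenvalues in decreasing order. Put $t_0=2$. For $k\ge1$, the oracle finds a rational $t_k\in(2^{-k},2^{-k+1})$ together with a positive lower bound on its distance from the spectrum. By contour integration it computes in norm the spectral projection of $\mu$ for each interval $(t_{k+1},t_k)$, and hence an orthonormal basis of its finite dimensional range. Since $\mu$ is injective, these vectors form a basis of $\Hs$. Giving the $k$-th group the eigenvalue $t_k$, we obtain 1 with $c=4$.
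\end{proof}

\subsection{Simultaneous diagonalization of approximations}

In this subsection $n\ge8$. We write $\rho\preceq\sigma$ if $\rho\le n^c\sigma$, where $c$ is independent of $n$ and of all other parameters. The constants in $O(\cdot)$ are uniform in the same sense.

We first replace $\rho_s$ by a chain of subspaces, chosen greedily in the spirit of Cuculescu's projections [17]. We also use a back-and-forth procedure to match the low-entropy part of several copies of $\Qn$ with that of one copy. Put $k=n-\lceil\log(n+1)\rceil-1$.

The algorithm maintains elementary subspaces $0=E_0\subset E_1\subset\dots\subset E_{n+1}=\Qn$, with $E_1=\dots=E_n=0$ initially. For each $p\in\{2,n+1\}$ it also maintains two orthonormal lists, $(x_i)$ in $\mathbb C^p\otimes\Qn$ and $(y_i)$ in $\Qn$, both initially empty.

\medskip
{\bf Input} $n$. At stage $s=0,1,\dots$ do the following.
\begin{enumerate}
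\item While there is $a\in\{1,\dots,n\}$ such that the compression of $\rho_s$ to $E_a^\perp$ has an eigenvalue above $2^{-a}$, choose a corresponding elementary unit eigenvector and adjoin it to $E_a,\dots,E_n$.
\item For each $p$, use the Gram--Schmidt process to extend $(x_i)$ until its span contains $\mathbb C^p\otimes E_k$, and $(y_i)$ until its span contains $E_k$. Then pad the shorter list with elementary orthonormal vectors until the lengths agree.
\end{enumerate}

The vectors $v$ chosen for a given $a$, over all stages, are orthonormal and satisfy $\braket{v|\mu_nv}>2^{-a}$. There are fewer than $2^a$ of them, so $\dim E_a<2^{a+1}$. In step 2 the common length grows by at most $p$ times the growth of $\dim E_k$. It thus stays below $(n+1)2^{k+1}\le2^n$, so padding is always possible. After some stage nothing changes, and $\emptyset'$ computes the least such stage $s(n)$.

Using the values at the end of stage $s$, put
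\[
\Pi_a^s=E^s_{a+1}-E^s_a,\qquad X_s=\sum_{a=0}^na\,\Pi_a^s,\qquad R_s=2^{-X_s},\qquad V_{s,p}=\sum_i\ket{y_i}\bra{x_i}.
\]

\begin{lem}\label{flag}
\begin{enumerate}
\item $R_{s(n)}\preceq\mu_n\preceq R_{s(n)}$. Hence $\|X_{s(n)}-\kappa_n\|=O(\log n)$.
\item For all $s,a,p$,
\[
\Pi_a^s\mu_n\Pi_a^s\preceq\mu_n,\qquad V_{s,p}(I\otimes\mu_n)V_{s,p}^*\preceq\mu_n,\qquad V_{s,p}^*\mu_nV_{s,p}\preceq I\otimes\mu_n .
\]
\end{enumerate}
\end{lem}

\begin{proof}
After step 1 we have $\Pi^s_a\rho_s\Pi^s_a\le2^{-a}\Pi_a^s$ for all $a$. So $\rho_s\le(n+1)R_s$ by \eqref{cs}. Conversely, $R_s\le\sum_{a=0}^n2^{-a}E^s_{a+1}$. This sum increases with $s$ and has trace at most $4(n+1)$, so it is $\preceq\mu_n$ by lemma \ref{dom}. Letting $s\to\infty$ proves the first part.

For the second part we use the dyadic splitting of Rademacher and Menshov. Regard all operators as acting on $\mathbb C^{n+1}\otimes\Qn$, and put $\tilde\mu=I\otimes\mu_n$. Each of $E_a^s$, $V_{s,p}$ and $V_{s,p}^*$ has the form $V=\sum_{i\le d}\ket{y_i}\bra{x_i}$ for one of $O(n)$ pairs of orthonormal lists that are enumerated from $n$. For $E_a^s$, both lists are the orthonormalization of the vectors adjoined to $E_a$, in order; for $E_{n+1}$ they are the computational basis.

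For a dyadic interval $\mathcal I$ of indices, put $V_{\mathcal I}=\sum_{i\in\mathcal I}\ket{y_i}\bra{x_i}$. Let $\nu$ be the sum of $V_{\mathcal I}\tilde\mu V_{\mathcal I}^*$ over all the pairs of lists and all dyadic intervals that are eventually filled. This operator is uniformly enumerable. For one pair and one interval length we have $\sum_{\mathcal I}V_{\mathcal I}^*V_{\mathcal I}\le I$. There are $O(n)$ lengths and $\Tr\tilde\mu\le n+1$, so $\Tr\nu=O(n^3)$.

Let $\nu'$ be the partial trace of $\nu$ over $\mathbb C^{n+1}$. By \eqref{cs} and lemma \ref{dom}, $\nu\le(n+1)I\otimes\nu'\preceq\tilde\mu$. Since $\{1,\dots,d\}$ is a disjoint union of $O(n)$ dyadic intervals, \eqref{cs} gives $V\tilde\mu V^*\le O(n)\nu\preceq\tilde\mu$. Compressing to the appropriate subspace gives the assertions about $V_{s,p}$, and also $E_a^s\mu_nE_a^s\preceq\mu_n$. One more use of \eqref{cs} handles $\Pi_a^s$.
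\end{proof}

\begin{Def}
A stage $s$ is {\rm closed} if, for all $t\le s$ and all $a,p$,
\begin{gather}
\Pi_a^tR_s\Pi_a^t\le n^{c_0}R_s,\label{c1}\\
V_{s,p}(I\otimes R_s)V_{s,p}^*\le n^{c_0}R_s,\qquad V_{s,p}^*R_sV_{s,p}\le n^{c_0}I\otimes R_s .\label{c2}
\end{gather}
Here the positive integer $c_0$ is fixed, using lemma \ref{flag}, so that $s(n)$ is closed for every $n$.
\end{Def}

It is decidable whether a stage is closed. The next proposition is the core of the second part of theorem \ref{B}.

\begin{prop}\label{sim}
If $s_1<\dots<s_h$ are closed stages, then $\Qn$ has an orthonormal basis in which every $X_{s_j}$ is within $O(h^2\log n)$ of a diagonal matrix in operator norm.
\end{prop}

We prepare some notation for the proof. A {\it tuple} $X=(X_1,\dots,X_h)$ consists of bounded hermitian operators on one separable Hilbert space. It is {\it diagonal} if they have a common orthonormal eigenbasis. For a map $V$ from the space of a tuple $X$ to that of a tuple $Y$, put
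\[
\delta(V)=\max_j\|Y_jV-VX_j\| .
\]
We write $X\hookrightarrow Y$ {\it with error} $\gamma$ if some isometry has $\delta(V)\le\gamma$, and $X\approx Y$ with error $\gamma$ if some unitary does. The relation $\approx$ is symmetric. Errors add under composition, and the error of a direct sum is the largest error of its summands.

\begin{lem}\label{calc}
\begin{enumerate}
\item If $X\hookrightarrow Y$ with error $\gamma$, then $Y\approx X\oplus Z$ with error $2\gamma$ for some tuple $Z$.
\item If $\frac12I\le V^*V\le I$, then the isometry $U=V(V^*V)^{-1/2}$ satisfies $\delta(U)\le5\delta(V)$.
\item Let $Y$ be diagonal, $\alpha=(a_1,\dots,a_h)\in\mathbb R^h$ and $\gamma>0$. Let $N$ be the projection onto the joint eigenspaces whose eigenvalues are within Euclidean distance $2\sqrt h\,\gamma$ of $\alpha$. If $\|(Y_j-a_j)\xi\|\le\gamma\|\xi\|$ for all $j$, then $\|N^\perp\xi\|\le\|\xi\|/2$.
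\end{enumerate}
\end{lem}

\begin{proof}
1. Let $V$ be the isometry, let $\iota$ be the inclusion of the orthogonal complement of its range, and put $Z_j=\iota^*Y_j\iota$. Then $Y_j\iota-\iota Z_j=V(Y_jV-VX_j)^*\iota$. So the unitary $(V,\iota)$ has error at most $2\gamma$.

2. Put $T=I-V^*V$. Then $\|T\|\le1/2$ and $\|[X_j,T]\|\le2\delta(V)$. The power series of $f(x)=(1-x)^{-1/2}$ has nonnegative coefficients, so
\[
\|[X_j,f(T)]\|\le2\delta(V)f'(1/2)=2\sqrt2\,\delta(V).
\]
Together with $\|f(T)\|\le\sqrt2$, this gives $\delta(U)\le3\sqrt2\,\delta(V)$.

3. We have $4h\gamma^2\|N^\perp\xi\|^2\le\sum_j\|(Y_j-a_j)\xi\|^2\le h\gamma^2\|\xi\|^2$.
\end{proof}

\begin{proof}[Proof of proposition \ref{sim}]
Let $X=(X_{s_1},\dots,X_{s_h})$ and $M=(n+1)^h$. For any tuple $Z$, let $\widehat Z$ be its direct sum with the scalar tuple $(nI,\dots,nI)$ on $\ell^2$. We shall find a diagonal tuple $Y$ with $\hX\approx\hY$, and then remove the extra summand.

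\medskip
{\it Step 1: $\hX$ absorbs copies of itself.}
Let $p\in\{2,n+1\}$. Extend the partial isometry $V_{s_h,p}$ to a unitary
\[
U:\mathbb C^p\otimes(\Qn\oplus\ell^2)\to\Qn\oplus\ell^2 .
\]
This is possible because its initial and final spaces both have infinite codimension.

Fix $s=s_j$, and write $E=E_k^s$ and $\hR=R_s\oplus2^{-n}I$. Then
\[
2^{-n}I\le\hR\le ER_sE+2^{-k}I,\qquad ER_sE\le R_s .
\]
The unitary $U$ agrees with $V_{s,p}$ on $\mathbb C^p\otimes E$, and $U^*$ agrees with $V_{s,p}^*$ on $E$. By \eqref{c2},
\begin{align*}
U(I\otimes\hR)U^*&\le V_{s,p}(I\otimes R_s)V_{s,p}^*+2^{-k}I\le(n^{c_0}+2^{n-k})\hR,\\
U^*\hR U&\le V_{s,p}^*R_sV_{s,p}+2^{-k}I\le(n^{c_0}+2^{n-k})\,I\otimes\hR .
\end{align*}
Since $2^{n-k}=O(n)$, taking logarithms gives $\hX^{\oplus p}\approx\hX$ with error $O(\log n)$. Iterating, and noting that $2M^3=2(n+1)^{3h}$, we get
\begin{equation}\label{absorb}
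\hX\oplus\hX\approx\hX\quad\text{and}\quad\hX^{\oplus2M^3}\approx\hX\qquad\text{with error }O(h\log n).
\end{equation}

\medskip
{\it Step 2: a diagonal tuple with embeddings in both directions.}
For $\alpha=(a_1,\dots,a_h)\in\{0,\dots,n\}^h$ put
\[
T_\alpha=\Pi^{s_h}_{a_h}\cdots\Pi^{s_1}_{a_1},\qquad\text{so that}\qquad\sum_\alpha T_\alpha^*T_\alpha=I .
\]
These operators describe measuring $X_{s_1},\dots,X_{s_h}$ in chronological order. Let $G_\alpha$ be the spectral projection of $T_\alpha^*T_\alpha$ for the interval $[1/(2M),1]$. Let $Y$ be the diagonal tuple on the external direct sum $\bigoplus_\alpha\operatorname{ran}G_\alpha$ which has joint eigenvalue $\alpha$ on the summand $\alpha$.

Fix $j$ and put $R=R_{s_j}$. For $i<j$, condition \eqref{c1} says that $\|R^{-1/2}\Pi_{a_i}^{s_i}R^{1/2}\|^2\le n^{c_0}$. Taking adjoints gives the same bound with the signs of the exponents reversed. Also $R^{\mp1/2}\Pi^{s_j}_{a_j}=2^{\pm a_j/2}\Pi^{s_j}_{a_j}$. Moving $R^{\mp1/2}$ across the first $j-1$ factors of $T_\alpha^*$ therefore gives
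\[
\|2^{\pm(X_{s_j}-a_j)/2}T_\alpha^*\|^2\le n^{c_0h}.
\]
We can write $G_\alpha=T_\alpha^*\cdot T_\alpha(T_\alpha^*T_\alpha)^{-1}G_\alpha$, with the inverse taken on $\operatorname{ran}G_\alpha$. The second factor has norm at most $\sqrt{2M}$. Hence
\begin{equation}\label{loc}
\|2^{\pm(X_{s_j}-a_j)/2}G_\alpha\|^2\le2Mn^{c_0h}.
\end{equation}
Apply lemma \ref{three} to each inclusion $\operatorname{ran}G_\alpha\subset\Qn$ and take the direct sum. This gives $Y\hookrightarrow X^{\oplus M}$ with error $O(h\log n)$.

For the other direction, put $|T_\alpha|=(T_\alpha^*T_\alpha)^{1/2}$ and define $V\xi=(|T_\alpha|G_\alpha\xi)_\alpha$. Each of the $M$ operators $T_\alpha^*T_\alpha G_\alpha^\perp$ is at most $1/(2M)$, so $\frac12I\le V^*V\le I$. By \eqref{loc},
\[
\|2^{\pm Y_j/2}V2^{\mp X_{s_j}/2}\|^2\le\sum_\alpha\|G_\alpha2^{\mp(X_{s_j}-a_j)/2}\|^2\le2M^2n^{c_0h}.
\]
Lemmas \ref{three} and \ref{calc} give $X\hookrightarrow Y$ with error $O(h\log n)$. Combining the two embeddings with \eqref{absorb}, we obtain
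\begin{equation}\label{both}
\hY^{\oplus2M^2}\hookrightarrow\hX\hookrightarrow\hY\qquad\text{with total error }\gamma_1=O(h\log n).
\end{equation}

\medskip
{\it Step 3: $\hY$ absorbs a copy of itself.}
Let $m_\alpha\in\mathbb N\cup\{\infty\}$ be the multiplicity of $\alpha$ as a joint eigenvalue of $\hY$. The $\alpha$-eigenspace of $\hY^{\oplus2M^2}$ has dimension $2M^2m_\alpha$. By part 3 of lemma \ref{calc}, its image under \eqref{both} projects injectively into the eigenspaces of $\hY$ within distance $2\sqrt h\,\gamma_1$ of $\alpha$. There are at most $M$ joint eigenvalues. So some $\beta(\alpha)$ within this distance satisfies $m_{\beta(\alpha)}\ge2Mm_\alpha$. Consequently
\[
\sum_{\alpha:\,\beta(\alpha)=\beta}2m_\alpha\le m_\beta\qquad\text{for every }\beta .
\]
Thus a joint eigenbasis of $\hY\oplus\hY$ injects into one of $\hY$, with eigenvalues moved by at most $2\sqrt h\,\gamma_1$. There is also an injection in the opposite direction which preserves eigenvalues. The Schr\"oder--Bernstein construction gives a bijection that agrees at each point with the first injection or with the inverse of the second. The corresponding unitary shows that $\hY\oplus\hY\approx\hY$ with error $2\sqrt h\,\gamma_1$.

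\medskip
{\it Step 4: the decomposition method.}
By \eqref{both} and lemma \ref{calc}, there are tuples $W,W'$ with $\hX\approx\hY\oplus W$ and $\hY\approx\hX\oplus W'$. As in [8],
\begin{align*}
\hX&\approx\hY\oplus W\approx\hY\oplus\hY\oplus W\approx\hY\oplus\hX,\\
\hY&\approx\hX\oplus W'\approx\hX\oplus\hX\oplus W'\approx\hX\oplus\hY .
\end{align*}
So $\hX\approx\hY$ with error $\gamma_2=O(h^{3/2}\log n)$. Equivalently, there is a diagonal tuple $Z$ on $\Qn\oplus\ell^2$ with $\|\hX_j-Z_j\|\le\gamma_2$ for all $j$.

\medskip
{\it Step 5: removing the summand $\ell^2$.}
Let $N$ be the sum of the joint eigenspaces of $Z$ within distance $2\sqrt h\,\gamma_2$ of $(n,\dots,n)$. Define $Z'_j$ to be $nI$ on $N$ and $Z_j$ on $N^\perp$. Then $\|\hX_j-Z'_j\|\le3\sqrt h\,\gamma_2$.

Let $P$ be the projection onto $\ell^2$. Since $\hX_j=nI$ there, part 3 of lemma \ref{calc} gives $\|PN^\perp\|=\|N^\perp P\|\le1/2$. Put
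\[
\mathcal K=N^\perp\oplus(N\cap\Qn).
\]
This subspace is invariant under $Z'$, and the restriction of $Z'$ to it is diagonal. For $\xi\in\mathcal K$ we have $\|P\xi\|=\|PN^\perp\xi\|\le\|\xi\|/2$. So the projection $V=(I-P)|_{\mathcal K}:\mathcal K\to\Qn$ satisfies $\frac34I\le V^*V\le I$. In particular $\dim\mathcal K\le2^n$. Also $\dim(N\cap\Qn)\ge2^n-\dim N^\perp$, so $\dim\mathcal K=2^n$.

Finally, $X_{s_j}V-VZ'_j=(I-P)(\hX_j-Z'_j)|_{\mathcal K}$. By lemma \ref{calc}, the unitary $V(V^*V)^{-1/2}$ gives $Z'|_{\mathcal K}\approx X$ with error $15\sqrt h\,\gamma_2=O(h^2\log n)$.
\end{proof}

\subsection{Larger defect does not require the halting problem}

For a hermitian $X$ on $\Qn$ and an orthonormal basis $B$, let $\operatorname{off}_B(X)$ be the operator norm of the off-diagonal part of $X$ in $B$. It is at most twice the distance from $X$ to the diagonal matrices.

\begin{proof}[Proof of theorem \ref{B}, part 2]
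Elementary unitaries are dense in the unitary group. We can therefore compute a finite set $\mathcal B_n$ of elementary orthonormal bases of $\Qn$ such that every orthonormal basis is carried to a member of $\mathcal B_n$ by a unitary within $1/n$ of $I$. Conjugation by such a unitary moves $X_s$ by at most 2. By proposition \ref{sim}, there is an integer $c_1$ such that, for $n\ge8$ and any set of at most $h$ closed stages, some $B\in\mathcal B_n$ satisfies
\begin{equation}\label{good}
\operatorname{off}_B(X_s)\le c_1h^2\lceil\log n\rceil
\end{equation}
for all $s$ in the set. The inequality \eqref{good} is decidable.

By lemmas \ref{dom} and \ref{flag}, $\oH(\psi)=\braket{\psi|X_{s(n)}\psi}+O(\log n)$ for all states $\psi\in\Qn$. So there is an integer $c_2$ such that \eqref{good} for $s=s(n)$ implies that $B$ has defect at most $c_2h^2\lceil\log n\rceil$.

Take $A_0$ from theorem \ref{trace}, and then $A$ from theorem \ref{basis}. The oracle $A$ does not compute $\emptyset'$. Let $g$ be computable with $g(n)/\log n\to\infty$. For all $n$ from some $n_0\ge8$ on, there is a largest integer $h(n)\ge1$ with $c_2h(n)^2\lceil\log n\rceil\le g(n)$. The function $h$ is computable and tends to infinity.

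For $z\ge1$, let $f(z)$ be the finite table which assigns $s(n)$ to each $n\ge n_0$ with $h(n)=z$. The function $f$ is $\emptyset'$-computable, since $\emptyset'$ can tell when all such $n$ have been found. Let $L_z$ be the lists provided by theorem \ref{trace}. Let $S_n$ be the set of closed stages assigned to $n$ by some table in $L_{h(n)}$. The sets $S_n$ are uniformly $A_0$-c.e., and
\[
s(n)\in S_n,\qquad|S_n|\le h(n).
\]

Let $\mathcal F_n$ consist of those $B\in\mathcal B_n$ which violate \eqref{good}, with $h=h(n)$, for some $s\in S_n$. These sets are uniformly $A_0$-c.e., and $\mathcal F_n\ne\mathcal B_n$ by the choice of $c_1$. So $A$ computes a basis $B_n\in\mathcal B_n\setminus\mathcal F_n$ for each $n\ge n_0$. Since $s(n)\in S_n$, its defect is at most $g(n)$.

For each of the finitely many $n<n_0$, fix an elementary basis of defect at most 1. Any elementary basis close enough to an eigenbasis of the form $q$ on $\Qn$ will do. Then $A$ achieves $g$.
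\end{proof}

\section{Discussion and perspective}

We have determined the computable error bounds for which making $\oH$ look classical is as hard as the halting problem. Three questions remain open.

The first concerns the lower entropy. The analogue of \eqref{avg} is
\[
\underline H(\psi)=-\log\sum_{b\in B}|\braket{b|\psi}|^2\,2^{-\underline H(b)} .
\]
If it holds on $\Qn$ up to $g(n)$, then $\mu_n$ is within a factor $2^{g(n)}$ of a diagonal matrix, and the defect of $B$ is at most $2g(n)+O(\log n)$. So the first part of theorem \ref{B} holds for $\underline H$ as well. The same is true of theorem \ref{A}, through its condition 1. We do not know whether the second part of theorem \ref{B} holds for $\underline H$. Our proof controls only logarithms once it takes the polar decomposition in lemma \ref{calc}.

The second question is to describe all oracles that achieve a particular bound above the threshold, such as $\log^2n$ or $\sqrt n$.

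The third is the correct dependence on $h$ in proposition \ref{sim}. The counting argument in section 3.2 suggests an error of order $h\log n$, while our upper bound is $O(h^2\log n)$.

\begin{thebibliography}{99}

\bibitem{1} P. G\'acs (2001): {\it Quantum algorithmic entropy}. J. Phys. A 34, pp. 6859--6880. arXiv:quant-ph/0011046.

\bibitem{2} K. Tadaki (2006): {\it An extension of Chaitin's halting probability $\Omega$ to a measurement operator in an infinite dimensional quantum system}. Math. Log. Quart. 52, pp. 419--438. arXiv:quant-ph/0407023.

\bibitem{3} F. Benatti, S. Khabbazi Oskouei \& A. Shafiei Deh Abad (2014): {\it Gacs quantum algorithmic entropy in infinite dimensional Hilbert spaces}. J. Math. Phys. 55, 082205.

\bibitem{4} T. Takisaka (2014): {\it On G\'acs' quantum algorithmic entropy}. Proceedings of QPL 2014, EPTCS 172. arXiv:1412.8547.

\bibitem{5} H. Lin (1997): {\it Almost commuting selfadjoint matrices and applications}. Fields Inst. Commun. 13, pp. 193--233.

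\bibitem{6} K. R. Davidson (1985): {\it Almost commuting Hermitian matrices}. Math. Scand. 56, pp. 222--240.

\bibitem{7} M. B. Hastings \& T. A. Loring (2010): {\it Almost commuting matrices, localized Wannier functions, and the quantum Hall effect}. J. Math. Phys. 51, 015214.

\bibitem{8} A. Pe{\l}czy\'nski (1960): {\it Projections in certain Banach spaces}. Studia Math. 19, pp. 209--228.

\bibitem{9} M. Li \& P. Vit\'anyi (2008): {\it An Introduction to Kolmogorov Complexity and Its Applications}, 3rd edition. Springer.

\bibitem{10} R. Bhatia (1997): {\it Matrix Analysis}. Springer.

\bibitem{11} C. G. Jockusch \& R. A. Shore (1983): {\it Pseudo jump operators. I: The r.e.\ case}. Trans. Amer. Math. Soc. 275, pp. 599--609.

\bibitem{12} S. Figueira, A. Nies \& F. Stephan (2008): {\it Lowness properties and approximations of the jump}. Ann. Pure Appl. Logic 152, pp. 51--66.

\bibitem{13} R. Downey \& N. Greenberg (2011): {\it Pseudo-jump inversion and SJT-hard sets}. arXiv:1109.6752.

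\bibitem{14} C. G. Jockusch \& R. I. Soare (1972): {\it $\Pi^0_1$ classes and degrees of theories}. Trans. Amer. Math. Soc. 173, pp. 33--56.

\bibitem{15} R. Rochberg \& G. Weiss (1983): {\it Derivatives of analytic families of Banach spaces}. Ann. of Math. 118, pp. 315--347.

\bibitem{16} M. Kummer (1992): {\it A proof of Beigel's cardinality conjecture}. J. Symbolic Logic 57, pp. 677--681.

\bibitem{17} I. Cuculescu (1971): {\it Martingales on von Neumann algebras}. J. Multivariate Anal. 1, pp. 17--27.

\end{thebibliography}

\end{document}
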